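# Geometry Representing Networks: Hebbian Counts of Dense Pointers Determine a Closed Manifold and Its Density-Weighted Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The competitive Hebb rule links the unit closest to an input pattern with the unit that is second closest. We study the matrix that records how often each ordered pair is linked. It contains neither coordinates nor distances, and yet it determines the manifold from which the patterns are drawn. Let two smooth, closed, connected submanifolds of $\mathbb R^D$, of any dimensions, carry smooth positive pattern densities. If sufficiently dense sets of pointers on them produce the same matrix, then the manifolds are diffeomorphic. They are even isometric, once lengths on a $d$-dimensional manifold with pattern density $P$ are weighted by $P^{1/d}$. For uniformly distributed patterns the intrinsic geometry is thus determined up to scale. The pointers need not be separated, random, or in general position. How dense they must be depends on the two manifolds and their pattern densities, and no explicit bound is obtained. On flat tori, for pointers in general position that satisfy an explicit density condition, the matrix determines the pointers exactly, up to a similarity.*

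**Keywords**—Competitive Hebb rule, Topology representing network, Voronoi polyhedron, Manifold learning, Ordinal embedding, Minkowski problem, Rigidity.

## 1. COMPETITIVE LEARNING AND RECONSTRUCTION PROBLEMS

Many information processing systems never see the space in which their inputs lie. A layer of neurons sees which units of the preceding layer respond. The receiver of a quantized signal sees labels of code vectors. In such situations a *reconstruction problem* arises: how much of the input space can be inferred from the labels alone?

Martinetz and Schulten (1994) proposed a simple mechanism for this task. Each unit $i$ has a pointer $w_i$ on a manifold $M$, and each pattern connects the *winner*, whose pointer is closest, with the *runner-up*, whose pointer is second closest. They proved that this competitive Hebb rule forms the Delaunay graph of the pointers when the patterns fill the space. Under a density condition it forms the subgraph induced by $M$.

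Their rule led to the witness complex (de Silva & Carlsson, 2004), which reconstructs curves and surfaces from dense pointers (Attali, Edelsbrunner, & Mileyko, 2007). In dimension three, however, the induced Delaunay complex can have the wrong homotopy type, even for dense and well separated pointers (Oudot, 2008). Reconstruction in arbitrary dimension has been achieved by using distances to assign weights to the pointers (Boissonnat, Guibas, & Oudot, 2009; Boissonnat, Dyer, Ghosh, & Oudot, 2017).

The graph also loses the geometry. Take a product of two circles in $\mathbb R^4$, uniform patterns, and a regular $n\times n$ grid of pointers. Whatever the two radii are, each unit is connected with its four grid neighbors and wins with probability $1/n^2$.

The rule produces more than a graph, because some connections are made more often than others. Taşdemir and Merényi (2009) used these counts for visualization and clustering. We will show that, for smooth closed manifolds and sufficiently dense pointers, the counts of ordered pairs determine the dimension, the diffeomorphism type, and the density-weighted Riemannian metric. Apart from being dense, the pointers may be placed on the manifold in any way. They may, for example, form clusters or filaments at arbitrarily many scales.

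In Section 2 we interpret the counts as facet areas of convex polytopes and obtain an exact result on flat tori. In Section 3 we state the main result, Theorem 2, and develop estimates that do not depend on the shapes of the Voronoi polyhedra. Section 4 recovers the topology and Section 5 the metric. Section 6 treats a finite number of patterns.

## 2. HEBBIAN COUNTS DETERMINE THE POINTERS ON A FLAT TORUS

The pointers $w_1,\dots,w_N$ are distinct and stay fixed. The rule is the following:

(i) set all counters to zero;

(ii) draw a pattern $v$ from a probability measure $\mu$, independently of earlier patterns;

(iii) find the winner $i$ and the runner-up $j$;

(iv) add one to the counter of the ordered pair $(i,j)$, and return to (ii).

The relative frequencies converge to the *Hebbian counts*

$$C_{ij}=\mu\{v:\ w_i\text{ is closest and }w_j\text{ is second closest to }v\}.\tag{1}$$

Ties have measure zero in all cases considered below. Unlike the strength matrix of Martinetz and Schulten, $C$ is in general not symmetric. We write $V_i$ for the Voronoi polyhedron of $w_i$ within the pattern manifold, and call

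$$m_i=\mu(V_i)=\sum_jC_{ij}$$

the *mass* of unit $i$. The mass $m(\mathcal A)$ of a set $\mathcal A$ of units is the sum of their masses.

Suppose first that space is flat, $\mu$ is uniform, and $V_i$ is bounded. Put $x=v-w_i$ and $x_{ij}=w_j-w_i$. Then

$$\tfrac12|v-w_j|^2-\tfrac12|v-w_i|^2=\tfrac12|x_{ij}|^2-x_{ij}\cdot x .$$

The minimum of these affine functions over $j\ne i$ is the margin by which $i$ wins. We call the region below it the *cap* of unit $i$:

$$K_i=\{(x,s):\ 0\le s\le\tfrac12|x_{ij}|^2-x_{ij}\cdot x\ \text{ for all }j\ne i\}.\tag{2}$$

The cap is a convex polytope with base $V_i-w_i$. It has one further facet for each $j$ with $C_{ij}>0$. This facet has outer normal $(x_{ij},1)$, and it lies above the patterns counted by $C_{ij}$. The unit normals of a polytope, weighted by the facet areas, sum to zero. Hence

$$\sum_jC_{ij}\,x_{ij}=0 .\tag{3}$$

This is the identity of Sibson (1980); see also Aurenhammer (1988). We combine it with Minkowski's uniqueness theorem: two full-dimensional convex polytopes with the same outer facet normals and the same corresponding facet areas are translates of each other (Schneider, 2014, Section 8.1).

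**THEOREM 1.** *Let $M=\mathbb R^d/\Gamma$ and $M'=\mathbb R^{d'}/\Gamma'$ be flat tori with uniform patterns and $N$ pointers each, distances being measured within the tori. Assume for each torus that the Delaunay cells are simplices, and that every point is closer to some pointer than one sixth of the length of a shortest nonzero lattice vector. If $C=C'$, then $d=d'$, and there is a similarity from $M$ onto $M'$ that maps $w_i$ to $w_i'$ for every $i$.*

*Proof.* Lift both pointer sets periodically. The Voronoi polyhedra of the closest and the second closest lifted pointer intersect (Martinetz & Schulten, 1994, Theorem 1), so these two pointers span a Delaunay edge. Delaunay edges are shorter than one third of every nonzero lattice vector. Thus $C_{ij}>0$ holds exactly when $i$ and $j$ are joined by a Delaunay edge, and this edge has a unique displacement vector $x_{ij}$. The same holds in $M'$, with the same graph and with vectors $x'_{ij}$.

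The sum of the $x'_{ij}$ around a triangle of the graph belongs to $\Gamma'$. It is shorter than every nonzero element of $\Gamma'$, so it vanishes. The lifted triangulation of $\mathbb R^d$ is simply connected. Hence there is a label preserving map $y$ between the lifted pointer sets whose increments along edges are the $x'_{ij}$.

For $\gamma\in\Gamma$ the difference $y(w+\gamma)-y(w)$ is independent of $w$ and additive in $\gamma$. It therefore equals $\Lambda\gamma$, where $\Lambda$ is linear and $\Lambda\Gamma\subseteq\Gamma'$. The function $y(w)-\Lambda w$ is periodic. By eqn (3), applied in both tori, its value at each pointer is a positively weighted mean of its values at the neighbors. By the maximum principle it is constant, and so

$$x'_{ij}=\Lambda x_{ij}.$$

The edge vectors span the two spaces. Exchanging the tori thus shows that $d=d'$, that $\Lambda$ is invertible, and that $\Lambda\Gamma=\Gamma'$.

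Put $J=|\det\Lambda|$, and consider the polytope $\{(\Lambda^Tx',s):(x',s)\in K_i'\}$. Its upper facets have the normals $(x_{ij},1)$. Their projections have the volumes

$$J\operatorname{vol}(M')\,C_{ij}=J^2\operatorname{vol}(M)\,C_{ij}.$$

By Minkowski's theorem this polytope is a translate of $\kappa K_i$, where $\kappa=J^{2/d}$. Comparing the bases, we obtain for each lifted pointer $w$ a vector $t_w$ with

$$\Lambda^TV'_{y(w)}=\kappa V_w+t_w .$$

Adjacent polyhedra share a facet in both diagrams, so they have the same $t_w$. Hence $t_w$ is constant. Replacing $w$ by $w+\gamma$ gives $\Lambda^T\Lambda\gamma=\kappa\gamma$ for all $\gamma\in\Gamma$, and $\Lambda$ is a similarity. ■

## 3. HEBBIAN COUNTS AND GEOMETRY PRESERVING MAPS

Several approaches recover geometry from data that contain no distances. One is ordinal embedding. Comparisons between the distances of sample points determine a dense sample of a Euclidean domain asymptotically, up to a similarity (Kleindessner & von Luxburg, 2014; Arias-Castro, 2017).

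A second approach starts from the unweighted $k$-nearest-neighbor graph (Terada & von Luxburg, 2014). The closest in spirit to ours is that of Hashimoto, Sun, and Jaakkola (2015), who extract the metric from a random walk on a directed neighborhood graph. These results use random points and neighborhoods whose cardinality tends to infinity, so that local irregularities average out.

A third approach interprets Hebbian weights, learned without competition among the connections, as a function of distance (Galtier, Faugeras, & Bressloff, 2012).

In our problem each pattern reveals only two labels, a unit may have just $d+1$ neighbors, and the pointers obey no law of large numbers. The proof of Theorem 1 does not carry over directly either. It relies on periodicity, and it passes exact equalities from each polyhedron to the next. On a curved manifold these equalities have errors, and the polyhedra may be arbitrarily thin.

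### 3.1. Definitions and Main Theorem

**DEFINITION 1.** *A pattern manifold $(M,P)$ is a smooth, compact, connected submanifold $M\subset\mathbb R^D$ without boundary, of dimension $d\ge1$, together with a smooth positive probability density $P$. We put $\mu=P\operatorname{vol}$. The weighted length of a curve on $M$ is the integral of $P^{1/d}$ with respect to arc length.*

For uniform patterns, weighted length is ordinary length after $M$ has been scaled to unit volume. Some normalization is unavoidable, because scaling does not change the counts.

**DEFINITION 2.** *A family $\mathcal F$ of pattern manifolds is compact if every sequence in $\mathcal F$ has a subsequence $(M_n,P_n)$ that converges to some $(M,P)\in\mathcal F$. Convergence means that there are diffeomorphisms $\varphi_n:M\to M_n$ such that $\varphi_n$ tends to the inclusion of $M$, and $P_n\circ\varphi_n$ tends to $P$, in $C^\infty$.*

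Every finite family is compact. The members of a family may have different dimensions.

**DEFINITION 3.** *An $\varepsilon$-dense network over $\mathcal F$ consists of a member $(M,P)$ of $\mathcal F$ and distinct pointers $w_1,\dots,w_N\in M$ such that every point of $M$ is within distance $\varepsilon$ of a pointer. Its counts are given by eqn (1), with Euclidean distances. The counts of two networks with $N$ units agree if*

$$|C_{ij}-C'_{ij}|\le\tfrac12\sigma^2\min(C_{ij},C'_{ij})\quad\text{for all }i,j,\tag{4}$$

*where $\sigma$ is the smallest distance between two pointers that belong to the same network.*

In particular, equal counts agree. The tolerance in eqn (4) will be used in Section 6.

**THEOREM 2.** *For every compact family $\mathcal F$ and every $\eta>0$ there is an $\varepsilon>0$ with the following property. If the counts of two $\varepsilon$-dense networks over $\mathcal F$ agree, then there is a diffeomorphism $\Phi:M\to M'$ between their manifolds such that*

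(a) *$|\Phi(w_i)-w_i'|\le\eta$ for all $i$;*

(b) *$\Phi$ and $\Phi^{-1}$ increase the weighted length of any curve by a factor of at most $1+\eta$.*

*If $\mathcal F$ is finite, then $\varepsilon$ can be chosen so that $\Phi$ preserves weighted length exactly.*

The proof occupies the rest of this section and Sections 4 and 5. The letter $c$ and the symbol $O(\cdot)$ stand for constants that depend only on $\mathcal F$, and $\varepsilon$ is always assumed to be sufficiently small. We fix a small $r_0>0$, depending only on $\mathcal F$. For $p\in M$ and $r\le r_0$, the set $M\cap B(p,r)$ is then a connected graph over the tangent space at $p$. Its measure is comparable to $r^d$ and is $c$-Lipschitz in $r$. We write $\pi_p$ for the orthogonal projection onto that tangent space.

### 3.2. Caps on a Curved Manifold

Fix a unit $i$ of an $\varepsilon$-dense network. Let $T_i$ be the tangent space at $w_i$, and let $\pi_i=\pi_{w_i}$. For $j\ne i$ put

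$$x_j=\pi_i(w_j-w_i),\qquad n_j=w_j-w_i-x_j,\qquad h_j=\tfrac12|w_j-w_i|^2,\qquad H_i=\sum_jC_{ij}h_j .$$

The dependence of $x_j,n_j,h_j$ on $i$ is suppressed. By smoothness and compactness, $|n_j|\le ch_j$ for all $j$.

Near $w_i$ we use the chart $v=w_i+x+f(x)$, where $x\in T_i$, $f(x)\perp T_i$, $|f(x)|\le c|x|^2$, and $|Df(x)|\le c|x|$. In this chart $\mu$ has a density $\rho$ with $\rho(0)=P(w_i)$ and $|\nabla\rho|\le c$. The margin of $i$ over $j$ is

$$g_j(x)=\tfrac12|v-w_j|^2-\tfrac12|v-w_i|^2=h_j-x_j\cdot x-n_j\cdot f(x).\tag{5}$$

For $|x|\le2\varepsilon$ this gives

$$g_j=(1+O(\varepsilon^2))h_j-x_j\cdot x,\qquad \nabla g_j=-x_j+O(\varepsilon h_j),\qquad g_j-x\cdot\nabla g_j=(1+O(\varepsilon^2))h_j .\tag{6}$$

Every error is proportional to $h_j$. This is why no separation of the pointers is needed.

Let $g=\min_{j\ne i}g_j$. We define the curved cap and its flat model by

$$\hat K_i=\{(x,s):|x|\le2\varepsilon,\ 0\le s\le g(x)\},$$

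$$K_i=\{(x,s):0\le s\le h_j-x_j\cdot x\text{ for all }j\ne i\}.$$

The base of $K_i$, which is also its projection to $T_i$, is denoted by $U_i$. For a set in $T_i$ or $T_i\times\mathbb R$, the symbol $|\cdot|$ denotes volume.

**LEMMA 1.**

(a) *If $C_{ij}>0$, then $|w_j-w_i|\le4\varepsilon$. Ties have measure zero.*

(b) *We have $(1-c\varepsilon^2)K_i\subseteq\hat K_i\subseteq(1+c\varepsilon^2)K_i$, and $|x|\le2\varepsilon$ on $U_i$. Moreover,*

$$m_i=(1+O(\varepsilon))P(w_i)|U_i|,\qquad H_i=(1+O(\varepsilon))(d+1)P(w_i)|K_i|,\qquad \Big|\sum_jC_{ij}x_j\Big|\le cH_i .\tag{7}$$

(c) *If $C_{ij}>0$, then $\max_{x\in U_i}x_j\cdot x\ge(1-c\varepsilon^2)h_j$.*

(d) *The points of $M$ with three or more closest pointers form a closed set contained in finitely many submanifolds of codimension two. If some point has exactly the two closest pointers $w_i,w_j$, then $C_{ij}>0$.*

*Proof.* (a) A boundary point of $V_i$ belongs to another polyhedron, so some other pointer is within $2\varepsilon$ of $w_i$. The runner-up for $v\in V_i$ is therefore within $3\varepsilon$ of $v$. A chord between two points so close to $v$ is nearly tangent at $v$. The bisectors on which ties occur thus meet $M$ transversally there.

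(b) The second inclusion follows from eqn (6), and so does the first one within the cylinder $|x|\le2\varepsilon$. Since $\hat K_i$ lies in $|x|\le\varepsilon$, and $K_i$ is convex and contains the origin, the first inclusion holds everywhere. The bound on $U_i$ and the formula for $m_i$ follow.

The function $\max(g,0)$ is Lipschitz and vanishes outside $V_i$. Integration by parts in the chart gives

$$\int_{V_i}(g-x\cdot\nabla g)\,dx=(d+1)|\hat K_i|,\qquad \int_{V_i}\rho\,\nabla g\,dx=-\int_{V_i}g\,\nabla\rho\,dx=O(|\hat K_i|).$$

Where $j$ is the runner-up we have $g=g_j$. Inserting eqn (6) yields the other two assertions of eqn (7).

(c) We use the segment argument of Martinetz and Schulten (1994). Let $v$ have winner $i$ and runner-up $j$. On the segment from $v$ to $w_j$ in $\mathbb R^D$, no pointer other than $w_i$ is closer than $w_j$. The segment therefore contains a point $v^*$ to which both $w_i$ and $w_j$ are closest. The component of $v^*-w_i$ normal to $T_i$ is $O(\varepsilon^2)$. Its tangential component $x^*$ thus satisfies $x_k\cdot x^*\le(1+c\varepsilon^2)h_k$ for all $k\ne i$, and $x_j\cdot x^*\ge(1-c\varepsilon^2)h_j$. The point $x^*/(1+c\varepsilon^2)$ proves the claim.

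(d) Let $w_i,w_j,w_k$ be closest to $v$, labeled so that $|w_j-w_k|\ge|w_j-w_i|$. Suppose that $\nabla g_k=a\nabla g_j$ at $v$. Since $g_j=g_k=0$ there, the last formula of eqn (6) gives $a=(1+O(\varepsilon^2))h_k/h_j$. Comparing the lengths of the gradients gives $a=(1+O(\varepsilon^2))(h_k/h_j)^{1/2}$. Hence $a=1+O(\varepsilon^2)$, and then $|w_k-w_j|=O(\varepsilon)|w_j-w_i|$, a contradiction. The two gradients are therefore independent.

Near a point with exactly two closest pointers $w_i,w_j$, these remain the closest two, and $g_j$ changes sign. Thus $C_{ij}>0$. ■

Minkowski's theorem will be replaced by the following result of Figalli, Maggi, and Pratelli (2010, Theorem 1.1). Let $Q\subset\mathbb R^n$, $n\ge2$, be a convex body with support function $\psi_Q(\xi)=\max_{q\in Q}q\cdot\xi$. Let $E$ have finite perimeter, finite positive volume, and outer normal $\nu$. Then

$$\int_{\partial^*E}\psi_Q(\nu)\ \ge\ n|E|^{1-1/n}|Q|^{1/n}\,\big(1+\alpha^2/c_n\big).\tag{8}$$

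Here $\alpha$ is the infimum of $|E\,\triangle\,\tilde Q|/|E|$ over the positive homothetic copies $\tilde Q$ of $Q$ with volume $|E|$. It is essential for us that $c_n$ depends only on $n$, and not on the shape of $Q$.

**LEMMA 2.** *Let $Q\subset T_i\times[0,\infty)$ be a convex body that meets $T_i\times\{0\}$ and on which $|x|\le r$. Put $\kappa=(|Q|/|K_i|)^{1/(d+1)}$, and suppose that*

$$\sum_jC_{ij}\,\psi_Q(x_j,1)\le\beta H_i .$$

(a) *Then $\kappa\le(1+c\varepsilon)(\beta+cr)$.*

(b) *For every $\eta>0$ there is a $\delta>0$, depending only on $\eta$ and $\mathcal F$, with the following property. If $\varepsilon\le\delta$, $r\le\delta\kappa$, and $\beta\le(1+\delta)\kappa$, then the projection of $Q$ to $T_i$ lies in a translate of $(1+\eta)\kappa U_i$.*

*Proof.* Choose $(z,0)\in Q$ and put $Q_0=Q-(z,0)$. Then $\psi_{Q_0}\ge0$ and $\psi_{Q_0}(0,-1)=0$. For $E=\hat K_i$ and the body $Q_0$, the left side of eqn (8) is therefore

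$$I=\int_{V_i}\psi_{Q_0}(-\nabla g,1)\,dx .$$

The integrand is nonnegative. By eqns (6) and (7),

$$P(w_i)\,I\le(1+c\varepsilon)\sum_jC_{ij}\big(\psi_Q(x_j,1)-z\cdot x_j+cr\varepsilon h_j\big)\le(1+c\varepsilon)(\beta+cr)H_i .$$

The right side of eqn (8), multiplied by $P(w_i)$, equals $(1+O(\varepsilon))\kappa H_i(1+\alpha^2/c_{d+1})$. This proves (a).

Under the hypotheses of (b) it also gives $\alpha\le c\sqrt\delta$. Hence a homothetic copy $\tilde Q$ of $Q$, with ratio $(1+O(\varepsilon^2))/\kappa$, satisfies $|K_i\,\triangle\,\tilde Q|\le c\sqrt\delta\,|K_i|$.

By John's theorem there are affine coordinates in which $K_i$ contains the unit ball and lies in the concentric ball of radius $d+1$. For small $\delta$, the convex set $K_i\cap\tilde Q$ then contains a ball of radius $1/c$. If $\tilde Q$ has a point at distance $a\le1$ from $K_i$, the cone from this point over that ball has volume at least $a^{d+1}/c$ outside $K_i$. In these coordinates we thus have

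$$\tilde Q\subseteq(1+c\delta^{1/(2d+2)})K_i .$$

Returning to the original coordinates and projecting to $T_i$ proves (b). ■

We also need the fact that the facets of a Voronoi diagram are isotropic on average. Identities of this kind are familiar from finite volume methods (Eymard, Gallouët, & Herbin, 2000); see also Edelsbrunner and Nikitenko (2020).

**LEMMA 3.** *There are numbers $\gamma_{ij}\ge0$, which vanish unless $C_{ij}>0$, such that*

$$\sum_j\gamma_{ij}h_j=(d+O(\varepsilon))\operatorname{vol}V_i,\qquad\Big|\sum_j\gamma_{ij}x_j\Big|\le c\operatorname{vol}V_i ,\tag{9}$$

*and such that every $C^1$ field $A$ of symmetric matrices on $\mathbb R^D$ satisfies*

$$\sum_i\sum_j\tfrac12\gamma_{ij}\;x_j\cdot A(w_i)x_j=\int_M\operatorname{tr}(\pi_vA(v))\,d\operatorname{vol}+O(\varepsilon\|A\|_{C^1}).\tag{10}$$

*Proof.* Let $F_{ij}$ be the set of points whose closest pointers are exactly $w_i$ and $w_j$. Let $d\gamma$ be its area measure divided by $|\pi_v(w_j-w_i)|$, and let $\gamma_{ij}$ be the total measure. By Lemma 1(d), $\gamma_{ij}>0$ implies $C_{ij}>0$.

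By eqn (6), $x\cdot\nabla g_j<0$ wherever $g_j=0$ on $V_i$. Thus $V_i$ is a star-shaped Lipschitz domain in the chart. By Lemma 1(d) and the divergence theorem, every tangent field $Z$ satisfies

$$\int_{V_i}\operatorname{div}Z\;d\operatorname{vol}=\sum_j\int_{F_{ij}}Z\cdot(w_j-w_i)\,d\gamma .$$

Here $Z\cdot(w_j-w_i)$ is the derivative of $-g_j$ along $Z$. We apply the formula first to the chart field $x\mapsto x$ and then to constant chart fields. With eqn (6) this gives eqn (9).

Next we take $Z=\pi_vA(v)\pi_v(v-w_i)$ on $V_i$ and sum over $i$. The divergence is $\operatorname{tr}(\pi_vA)+O(\varepsilon\|A\|_{C^1})$. On $F_{ij}$ the contributions of the two sides add up to

$$\pi_v(w_j-w_i)\cdot A(v)\,\pi_v(w_j-w_i)=x_j\cdot A(w_i)x_j+O(\varepsilon h_j\|A\|_{C^1}).$$

We assign half of this sum to each side and bound the total error by eqn (9). ■

### 3.3. Superharmonic Functions Are Touched From Below at Most Units

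We now find a substitute for the periodicity used in Theorem 1.

**DEFINITION 4.** *A function $u:\{1,\dots,N\}\to[0,1]$ is called superharmonic at $i$ if*

$$\sum_jC_{ij}(u_j-u_i)\le H_i .$$

The positive right side absorbs the tolerance in eqn (4). We regard $u$ as a handicap in the competition. For $\tau>0$ let

$$W_i(\tau)=\{v\in M:\ \tfrac12|v-w_i|^2+\tau u_i\le\tfrac12|v-w_j|^2+\tau u_j\ \text{ for all }j\}.$$

These sets cover $M$. The set $W_i(\tau)$ lies within distance $r=(\varepsilon^2+2\tau)^{1/2}$ of $w_i$, and we assume $r<r_0$. By eqn (5), its points satisfy

$$x_j\cdot x\le(1+cr^2)h_j+\tau(u_j-u_i)\quad\text{for all }j\ne i.\tag{11}$$

This is a discrete form of the method of touching paraboloids for elliptic equations (Cabré, 1997; Savin, 2007; for difference operators, see Kuo & Trudinger, 1996). Theorem 3 below is an analog of the second derivative estimate of Lin (1986). Its proof by successively steeper paraboloids, with no covering argument, is related to that of Mooney (2019). For an arbitrary network we have no ellipticity bound at individual units, and Lemma 2 takes its place.

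**LEMMA 4.** *Let $u$ be superharmonic at $i$.*

(a) *Then $\mu(W_i(\tau))\le c\,m_i$.*

(b) *For every $\eta>0$ there is a $\lambda\in(0,1)$, depending only on $\eta$ and $\mathcal F$, with the following property. If $\varepsilon,\tau\le\lambda$ and $W_i(\tau)\ne\emptyset$, then $\mu(W_i(\tau'))\le(1+\eta)m_i$ for all $0<\tau'\le\lambda\tau$.*

*Proof.* (a) We may assume that $W_i(\tau)$ is not empty. Let $W$ be its convex hull in the chart, and let $Q=K_i+(W\times\{0\})$. By eqn (11), Lemma 2 applies with $\beta=2+cr^2$. Hence $|Q|\le c|K_i|$.

Every horizontal slice of $Q$ contains a translate of $W$, and the height of $Q$ is at least $|K_i|/|U_i|$. Thus $|W|\le c|U_i|$, and eqn (7) gives the claim.

(b) Let $z$ be the chart coordinate of a point of $W_i(\tau)$, and put

$$b_j=(1+cr^2)h_j+\tau'(u_j-u_i).$$

Equation (11) shows that $x_j\cdot x\le b_j$ on $W_i(\tau')$. Applied to $z$, it also shows that

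$$b_j\ge(1-\lambda)h_j+(\tau'/\tau)\,z\cdot x_j .$$

Let $Q$ be the convex hull of $W_i(\tau')\times\{0\}$ and $(1-\lambda)K_i+((\tau'/\tau)z,0)$. Then $\psi_Q(x_j,1)\le b_j$, and $|x|\le3r$ on $Q$. Lemma 2 applies with $\beta=1+cr^2$, and we get $1-\lambda\le\kappa\le1+cr$.

As $\lambda\to0$, so does $r$. By Lemma 2(b), $W_i(\tau')$ then lies in a translate of $U_i$ dilated by a factor that tends to one. Equation (7) completes the proof. ■

**THEOREM 3.** *For every $\eta>0$ there are $L,\varepsilon_0>0$ such that the following holds in every $\varepsilon$-dense network over $\mathcal F$ with $\varepsilon\le\varepsilon_0$. Let $p\in M$ and $R\le r_0/2$. Let $u$ be superharmonic on the set $\mathcal B$ of units with pointers in $B(p,R)$. Then for all $i\in\mathcal B$, except for a set of mass at most $\eta$, there is an $\ell\in T_i$ with*

$$u_j-u_i\ge\ell\cdot x_j-Lh_j\quad\text{for all }j\ne i .\tag{12}$$

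*Proof.* Take $\lambda$ from Lemma 4(b). Choose $\tau,\varepsilon_0\le\lambda$ so small that $r\le\min(\eta,r_0/2)$ and that $cr^2\le1$ in eqn (11). Put $\tau_k=\lambda^k\tau$. Let $\mathcal A_k$ consist of the $i\in\mathcal B$ for which $W_i(\tau_l)\ne\emptyset$ for some $0\le l\le k$.

The sets $W_i(\tau_{k+1})$ with $i\in\mathcal B$ cover $M\cap B(p,R-r)$, whose measure is at least $m(\mathcal B)-cr$. We apply Lemma 4(b) to the units of $\mathcal A_k$ and Lemma 4(a) to the others. This gives

$$m(\mathcal B)-cr\le(1+\eta)\,m(\mathcal A_k)+c\,m(\mathcal A_{k+1}\setminus\mathcal A_k).$$

The sets $\mathcal A_{k+1}\setminus\mathcal A_k$ are disjoint, so one of them, with $k\le1/\eta$, has mass at most $\eta$. For this $k$ we obtain $m(\mathcal B\setminus\mathcal A_k)\le c\eta$. For $i\in\mathcal A_k$, eqn (11) yields eqn (12) with $L=2\lambda^{-1/\eta}/\tau$. Finally we replace $\eta$ by $\eta/c$. ■

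## 4. HEBBIAN COUNTS DETERMINE THE TOPOLOGY

We now consider two $\varepsilon$-dense networks whose counts agree, and mark the quantities of the second with a prime. By eqn (4), they have the same nonzero counts, and

$$C'_{ij}=(1+O(\varepsilon^2))\,C_{ij},\qquad\sum_j|C_{ij}-C'_{ij}|\le\min(H_i,H_i').\tag{13}$$

The first step is to show that a substantial mass of units is close to any given unit in both networks at once.

**LEMMA 5.** *For each unit $l$ and all $r,r'\le r_0$, the set*

$$\mathcal D_l=\{i:\ |w_i-w_l|<r,\ \ |w'_i-w'_l|<r'\}$$

*has mass at least $\min(r^d,(r')^{d'})/c$.*

*Proof.* Run the Markov chain with transition probabilities $C_{ij}/m_i$ from the unit $i$. Let $u_i$ be the probability that it reaches a unit outside $\mathcal D_l$, possibly at time zero, and that the first such unit $j$ satisfies $|w_j'-w_l'|\ge r'$.

On $\mathcal D_l$ we have $\sum_jC_{ij}(u_j-u_i)=0$. Outside $\mathcal D_l$ we have $u_i=1$ if $|w_i-w_l|<r$, and $u_i=0$ if $|w_i'-w_l'|<r'$. Thus $u$ is superharmonic in the first network wherever $|w_i-w_l|<r$. By eqn (13), $1-u$ is superharmonic in the second network wherever $|w'_i-w'_l|<r'$.

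Suppose that $u_l\le\frac12$, and put $\tau=r^2/8$. If $v\in W_i(\tau)$ and $|v-w_l|\le r/4$, then

$$\tfrac12|v-w_i|^2+\tau u_i\le\frac{r^2}{32}+\frac{r^2}{16}<\tau .$$

It follows that $|w_i-w_l|<r$ and $u_i<1$, so $i\in\mathcal D_l$. The sets $W_i(\tau)$ with $i\in\mathcal D_l$ therefore cover $M\cap B(w_l,r/4)$. Lemma 4(a) gives $r^d\le c\,m(\mathcal D_l)$.

If $u_l>\frac12$, we apply the same argument to $1-u$ in the second network and use $m_i'\le2m_i$. ■

**THEOREM 4.** *If the counts of two $\varepsilon$-dense networks over $\mathcal F$ agree and $\varepsilon$ is sufficiently small, then*

$$|w'_i-w'_j|\le c\,(|w_i-w_j|+\varepsilon)^{d/d'}+c\varepsilon\quad\text{for all }i,j.\tag{14}$$

*Proof.* Put $r=2|w_i-w_j|+\varepsilon$ and $r'=r^{d/d'}$. Since diameters are bounded, we may assume that $r,r'\le r_0/4$.

By Lemma 1(d), we can join $w_i$ to $w_j$ by a path in $M\cap B(w_i,r)$ that avoids all points with three closest pointers. The polyhedra met by this path provide a chain of units from $i$ to $j$ with positive counts between consecutive members. In the second network, consecutive pointers of the chain are then at most $4\varepsilon$ apart.

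Let $a=2r'+4\varepsilon$. For each integer $k\ge0$ with $ka\le|w_i'-w_j'|$, choose a member $l$ of the chain with

$$ka\le|w_l'-w_i'|\le ka+4\varepsilon .$$

The sets $\mathcal D_l$ of the chosen units are disjoint, and each has mass at least $r^d/c$ by Lemma 5. All their polyhedra lie in $M\cap B(w_i,4r)$, which has measure at most $cr^d$. Hence at most $c$ units were chosen, and $|w_i'-w_j'|\le ca$. ■

We can now begin the proof of Theorem 2. If it fails, there is a sequence of counterexamples with $\varepsilon=\varepsilon_n\to0$. After passing to a subsequence, their pattern manifolds converge to $(M,P)$ and $(M',P')$, with diffeomorphisms $\varphi_n,\varphi'_n$ as in Definition 2. We may also assume that the sets $\{(w_i,w'_i)\}$ converge in the Hausdorff metric.

The limit set projects onto $M$ and onto $M'$. By eqn (14), applied in both directions, it is the graph of a homeomorphism $\Phi:M\to M'$ with

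$$|\Phi(p)-\Phi(q)|\le c\,|p-q|^{d/d'} .$$

If $d>d'$, then $\Phi$ would be constant. By symmetry $d=d'$, and $\Phi$ is bi-Lipschitz with constant $c$. Since $m_i'/m_i\to1$ uniformly, $\Phi$ carries $\mu$ to $\mu'$. At every point where $\Phi$ is differentiable, comparing the measures of a small ball and its image gives

$$|\det D\Phi(q)|=P(q)/P'(\Phi(q)).\tag{15}$$

## 5. HEBBIAN COUNTS DETERMINE THE METRIC

It remains to show that $\Phi$ preserves angles. From now on $M,M',\Phi$ are the fixed limits just obtained. Quantities attached to units refer to the $n$th pair of networks.

### 5.1. The Two Networks Are Almost Linearly Related at Most Units

Fix $p\in M$ and put $p'=\Phi(p)$. Let $e_0,\dots,e_d$ be unit tangent vectors at $p'$ that form a regular simplex centered at the origin. For a large constant $a$ define

$$F_k(y)=e_k\cdot(y-p')-a|y-p'|^2,\qquad e_k^i=\pi_i'\big(e_k-2a(w_i'-p')\big).$$

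If $2a|w_i'-p'|\le1$, then for all $j\ne i$

$$F_k(w_j')-F_k(w_i')\le e_k^i\cdot x_j'-(2a-c)h_j' .\tag{16}$$

By eqn (7) we can fix $a$ so large that $2a\ge c$ in eqn (16) and that, at all such units,

$$\sum_jC'_{ij}\big(F_k(w'_j)-F_k(w'_i)\big)\le0 .$$

Next we fix a small $R>0$, and let $\mathcal B$ be the set of units with $w_i\in B(\varphi_n(p),R)$. We take $R$ so small that, for large $n$, every $i\in\mathcal B$ has two properties. First, $2a|w_i'-p'|\le1$. Second, the simplex with vertices $e^i_0,\dots,e^i_d$ contains the ball of radius $1/(2d)$ about the origin of $T_i'$.

After a fixed increasing affine rescaling to $[0,1]$, the functions $i\mapsto F_k(w_i')$ are superharmonic on $\mathcal B$ in the *first* network, by eqn (13). Fix a small $\theta>0$ and apply Theorem 3 to each of them. We obtain a constant $L$ such that, for large $n$, all units of $\mathcal B$ outside a set of mass $\theta$ admit vectors $\ell_k\in T_i$ with

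$$e^i_k\cdot x_j'\ge\ell_k\cdot x_j-Lh_j\quad\text{for all }j\ne i\text{ and }k=0,\dots,d .$$

We call these units *good*. Below, $o(1)$ refers to $n\to\infty$ with $\theta$ and $L$ fixed, and is uniform over the good units. The constants $c$ do not depend on $\theta$ or $L$.

Let $i$ be good. Write $0=\sum_k\alpha_ke_k^i$ as a convex combination, and put $z=\sum_k\alpha_k\ell_k/L$. Up to a factor this is the only linear relation among the $e_k^i$. Hence there is a linear map $\Lambda_i:T_i\to T_i'$ with

$$e_k^i\cdot\Lambda_ix=(\ell_k-Lz)\cdot x\quad\text{for all }k .$$

With $\zeta_j=h_j-z\cdot x_j$ we obtain $e_k^i\cdot(x_j'-\Lambda_ix_j)\ge-L\zeta_j$ for all $k$. Since the simplex contains a ball of radius $1/(2d)$, it follows that

$$|x_j'-\Lambda_ix_j|\le2dL\,\zeta_j\quad\text{for all }j\ne i .\tag{17}$$

In particular, all $\zeta_j$ are nonnegative. This means that $z\in U_i$, and so, by Lemma 1,

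$$|z|\le2\varepsilon,\qquad\sum_jC_{ij}\zeta_j\le2H_i .\tag{18}$$

Equation (17) holds at all distances from $w_i$, and we use it first for distant pointers. The $x_j$ are $O(\varepsilon)$-dense in a fixed ball of $T_i$, so the maps $\Lambda_i$ are bounded as $n\to\infty$. Suppose that $w_i\to q$ and $\Lambda_i\pi_i\to\Lambda$ along a sequence of good units. Then eqn (17) gives

$$\big|\pi'_{\Phi(q)}\big(\Phi(v)-\Phi(q)\big)-\Lambda(v-q)\big|\le dL\,|v-q|^2\quad\text{for all }v\in M.\tag{19}$$

The normal component of $\Phi(v)-\Phi(q)$ is $O(|v-q|^2)$, because $\Phi$ is Lipschitz. Thus $\Phi$ is differentiable at $q$, with derivative $\Lambda$. Together with eqn (15), this shows that for large $n$ all good units satisfy

$$\|\Lambda_i\|,\ \|\Lambda_i^{-1}\|\le c,\qquad J_i:=|\det\Lambda_i|=(1+o(1))\,\frac{P_n(w_i)}{P_n'(w_i')}.\tag{20}$$

### 5.2. The Caps of a Good Unit Are Almost Homothetic

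We now use eqn (17) for the neighbors of a good unit $i$. If $C_{ij}>0$, then $\zeta_j\le c\varepsilon|x_j|$. Equations (17) and (20) give

$$h_j'=(1+o(1))\,\tfrac12|\Lambda_ix_j|^2 .\tag{21}$$

In particular, the ratio $\omega=H_i'/H_i$ lies between $1/c$ and $c$. As in the proof of Theorem 1, consider

$$Q=\{(\Lambda_i^Tx',s):(x',s)\in K_i'\},\qquad \kappa=(|Q|/|K_i|)^{1/(d+1)} .$$

By eqns (7) and (20),

$$\kappa^{d+1}=(1+o(1))\,J_i^2\,\omega .\tag{22}$$

Since $|x'|\le2\varepsilon$ on $K_i'$, eqn (17) yields

$$\psi_Q(x_j,1)=\psi_{K_i'}(\Lambda_ix_j,1)\le h_j'+c\varepsilon L\zeta_j .$$

By eqns (13) and (18), Lemma 2 applies with $r=c\varepsilon$ and $\beta=(1+o(1))\omega$. Hence $\kappa\le(1+o(1))\omega$.

In the second network we apply Lemma 2 to $Q'=\{(\Lambda_i^{-T}x,s):(x,s)\in K_i\}$. Here $|Q'|/|K_i'|=\kappa^{-(d+1)}$ and $\psi_{Q'}(x_j',1)\le h_j+c\varepsilon L\zeta_j$. This gives $1/\kappa\le(1+o(1))/\omega$. With eqn (22) we conclude that

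$$\kappa=(1+o(1))\,\omega=(1+o(1))\,J_i^{2/d}.$$

The hypotheses of Lemma 2(b) therefore hold for $Q$ with $\delta=o(1)$. Thus

$$\Lambda_i^TU_i'\subseteq y+(1+o(1))\,J_i^{2/d}\,U_i$$

for some $y\in T_i$. We have $|y|\le c\varepsilon$, because $0\in U_i'$.

Let $C_{ij}>0$. Then also $C'_{ij}>0$, and Lemma 1(c) in the second network gives

$$(1-c\varepsilon^2)h'_j\le\max_{x'\in U_i'}x'\cdot x_j'\le y\cdot x_j+(1+o(1))J_i^{2/d}h_j+c\varepsilon L\,(h_j-z\cdot x_j).$$

Put $G_i=J_i^{-2/d}\Lambda_i^T\Lambda_i$, extended by zero on the normal space. Using eqn (21) and collecting the terms linear in $x_j$, we find a vector $y_i=o(1)$, independent of $j$, with

$$\tfrac12\,x_j\cdot G_ix_j\le(1+o(1))\,h_j+y_i\cdot x_j .$$

We multiply by $\gamma_{ij}$ and sum over $j$. By eqn (9),

$$\sum_j\tfrac12\gamma_{ij}\;x_j\cdot G_ix_j\le(d+o(1))\operatorname{vol}V_i\quad\text{for every good unit }i.\tag{23}$$

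### 5.3. The Limit Map Is an Isometry

Wherever $\Phi$ is differentiable, and hence almost everywhere, put

$$G=|\det D\Phi|^{-2/d}\,D\Phi^TD\Phi ,$$

again extended by zero on the normal space. We have $\|G\|\le c$. On the tangent space $G$ is positive definite with determinant one. Therefore $\operatorname{tr}G\ge d$, with equality only if $G$ is the identity there.

Pass to a further subsequence along which the sets of good pointers converge to a compact set $E\subseteq M\cap\bar B(p,R)$. The good polyhedra lie within $o(1)$ of $E$. Hence

$$\sum_{i\text{ good}}\operatorname{vol}V_i\le\operatorname{vol}E+o(1),\qquad \operatorname{vol}\big((M\cap B(p,R))\setminus E\big)\le c\theta .$$

Equation (19) holds at every $q\in E$ and is preserved under limits. Thus $G$ is defined and continuous on $E$. Extend $G|_E$ to a continuous field $A$ of positive semidefinite matrices on $\mathbb R^D$ that has norm at most $c$ and vanishes outside $B(p,R+\theta)$. By the argument that led to eqn (19), $A(w_i)=G_i+o(1)$ for good units.

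By eqn (9) and uniform approximation, eqn (10) holds in the limit $n\to\infty$ for the continuous field $A$. The good units contribute at most $d\operatorname{vol}E+o(1)$ to its left side, by eqn (23). The other units with $A(w_i)\ne0$ have polyhedra of total volume at most $c\theta+o(1)$. By eqn (9) they contribute at most $c\theta+o(1)$. Therefore

$$\int_E\operatorname{tr}G\;d\operatorname{vol}\le\int_M\operatorname{tr}(\pi_vA)\,d\operatorname{vol}\le d\operatorname{vol}E+c\theta ,$$

and consequently

$$\int_{M\cap B(p,R)}(\operatorname{tr}G-d)\,d\operatorname{vol}\le c\theta .$$

Neither $\Phi$ nor $R$ depends on $\theta$, and $p$ was arbitrary. Hence $G$ is the identity on the tangent space almost everywhere on $M$.

By eqn (15), $D\Phi$ then preserves the weighted length of tangent vectors almost everywhere. The same holds for $\Phi^{-1}$, since bi-Lipschitz maps preserve null sets. A Lipschitz map between Riemannian manifolds whose derivative has norm at most one almost everywhere does not increase geodesic distances. Thus $\Phi$ is a bijection that preserves weighted geodesic distance. A distance preserving bijection between smooth connected Riemannian manifolds is a smooth isometry (Myers & Steenrod, 1939).

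For large $n$, the diffeomorphism $\varphi_n'\circ\Phi\circ\varphi_n^{-1}$ therefore has the properties (a) and (b) of Theorem 2. This contradicts the choice of the sequence. If $\mathcal F$ is finite, we can take both sequences of pattern manifolds constant and $\varphi_n,\varphi_n'$ equal to the identity. The map obtained is then an exact isometry. This completes the proof of Theorem 2. ■

## 6. GEOMETRY REPRESENTING NETWORK

The tolerance in eqn (4) allows the counts to be replaced by observed frequencies. Fix $\mathcal F$, $\eta$, and the $\varepsilon$ of Theorem 2, and let $0<\sigma\le1$. We call a network *admissible* if it is an $\varepsilon$-dense network over $\mathcal F$ whose pointers are at least $\sigma$ apart. The number $\sigma$ may be arbitrarily small. It affects the number of patterns needed, but not $\varepsilon$.

(i) Run the rule of Section 2 on $t$ patterns, and let $\hat C_{ij}$ be the relative frequencies.

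(ii) Select any admissible network with $N$ units whose counts satisfy $|\hat C_{ij}-C'_{ij}|\le\frac15\sigma^2C'_{ij}$ for all $i,j$.

(iii) Return its pattern manifold and its pointers.

**THEOREM 5.** *Let the patterns be presented to an admissible network whose smallest positive count is $C_{\min}$. Let $0<\alpha<1$ and*

$$t\ge\frac{75}{\sigma^4C_{\min}}\,\log\frac{2N^2}{\alpha}.$$

*With probability at least $1-\alpha$, a selection in step (ii) exists, and every possible selection is related to the true network by a diffeomorphism with the properties (a) and (b) of Theorem 2.*

*Proof.* Pairs with count zero almost surely never occur. For a positive count, the Chernoff bound gives $|\hat C_{ij}-C_{ij}|\le\frac15\sigma^2C_{ij}$, except with probability at most $2\exp(-\sigma^4tC_{ij}/75)$. Hence, with probability at least $1-\alpha$, the true network is a possible selection.

Any two possible selections have the same nonzero counts, and these differ by a factor of at most

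$$\frac{1+\sigma^2/5}{1-\sigma^2/5}\le1+\tfrac12\sigma^2 .$$

Their counts therefore agree, and Theorem 2 applies. ■

Step (ii) is a specification, and we do not claim an efficient algorithm for it.

## 7. SUMMARY AND CONCLUSION

We studied the frequencies with which the competitive Hebb rule selects ordered pairs of units. On a flat torus, for dense pointers in general position, they determine the pointers exactly, up to a similarity. Within a compact family of smooth closed manifolds with smooth positive pattern densities, the frequencies of any sufficiently dense set of pointers determine the diffeomorphism type. They also determine the weighted metric and the positions of the pointers on the manifold to any prescribed accuracy. This holds in every dimension, including those in which the induced Delaunay complex can have the wrong topology.

Both results come from the cap of a unit. The balance of its facet normals makes the pointers nearly harmonic for the random walk defined by the counts. Two networks with the same counts are therefore almost linearly related near most units. The rigidity of a convex body with given facet areas then forces the linear maps to preserve angles in the limit.

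Several questions remain open. The compactness argument gives no bound for $\varepsilon$ in terms of $\eta$. The proof uses the order of winner and runner-up, and we do not know whether the symmetric sums $C_{ij}+C_{ji}$ suffice. For nonuniform patterns we recover the conformal structure and the pattern measure, but we have not shown that the unweighted metric can be separated from the density. Manifolds with boundary and pointers off the manifold are not treated.

Martinetz and Schulten suggested that lateral connections in a neural layer can represent neighborhood relations between features. In the idealized setting considered here, connections that also retain how often they were used hold enough information to specify the lengths and angles of the feature space, in the weighted metric.

## REFERENCES

Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli*, **23**, 1663–1693.

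Attali, D., Edelsbrunner, H., & Mileyko, Y. (2007). Weak witnesses for Delaunay triangulations of submanifolds. *Proceedings of the ACM Symposium on Solid and Physical Modeling*, 143–150.

Aurenhammer, F. (1988). Linear combinations from power domains. *Geometriae Dedicata*, **28**, 45–52.

Boissonnat, J.-D., Dyer, R., Ghosh, A., & Oudot, S. Y. (2017). Only distances are required to reconstruct submanifolds. *Computational Geometry*, **66**, 32–67.

Boissonnat, J.-D., Guibas, L. J., & Oudot, S. Y. (2009). Manifold reconstruction in arbitrary dimensions using witness complexes. *Discrete & Computational Geometry*, **42**, 37–70.

Cabré, X. (1997). Nondivergent elliptic equations on manifolds with nonnegative curvature. *Communications on Pure and Applied Mathematics*, **50**, 623–665.

de Silva, V., & Carlsson, G. (2004). Topological estimation using witness complexes. *Proceedings of the Symposium on Point-Based Graphics*, 157–166.

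Edelsbrunner, H., & Nikitenko, A. (2020). *Average and expected distortion of Voronoi paths and scapes*. arXiv:2012.03350.

Eymard, R., Gallouët, T., & Herbin, R. (2000). Finite volume methods. In *Handbook of numerical analysis* (Vol. 7). Amsterdam: North-Holland.

Figalli, A., Maggi, F., & Pratelli, A. (2010). A mass transportation approach to quantitative isoperimetric inequalities. *Inventiones Mathematicae*, **182**, 167–211.

Galtier, M. N., Faugeras, O. D., & Bressloff, P. C. (2012). Hebbian learning of recurrent connections: A geometrical perspective. *Neural Computation*, **24**, 2346–2383.

Hashimoto, T., Sun, Y., & Jaakkola, T. (2015). Metric recovery from directed unweighted graphs. *Proceedings of the 18th International Conference on Artificial Intelligence and Statistics*.

Kleindessner, M., & von Luxburg, U. (2014). Uniqueness of ordinal embedding. *Proceedings of the 27th Conference on Learning Theory*.

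Kuo, H.-J., & Trudinger, N. S. (1996). Positive difference operators on general meshes. *Duke Mathematical Journal*, **83**, 415–433.

Lin, F.-H. (1986). Second derivative $L^p$-estimates for elliptic equations of nondivergent type. *Proceedings of the American Mathematical Society*, **96**, 447–451.

Martinetz, T., & Schulten, K. (1994). Topology representing networks. *Neural Networks*, **7**, 507–522.

Mooney, C. (2019). A proof of the Krylov–Safonov theorem without localization. *Communications in Partial Differential Equations*, **44**, 681–690.

Myers, S. B., & Steenrod, N. E. (1939). The group of isometries of a Riemannian manifold. *Annals of Mathematics*, **40**, 400–416.

Oudot, S. Y. (2008). *On the topology of the restricted Delaunay triangulation and witness complex in higher dimensions*. arXiv:0803.1296.

Savin, O. (2007). Small perturbation solutions for elliptic equations. *Communications in Partial Differential Equations*, **32**, 557–578.

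Schneider, R. (2014). *Convex bodies: The Brunn–Minkowski theory* (2nd ed.). Cambridge: Cambridge University Press.

Sibson, R. (1980). A vector identity for the Dirichlet tessellation. *Mathematical Proceedings of the Cambridge Philosophical Society*, **87**, 151–155.

Taşdemir, K., & Merényi, E. (2009). Exploiting data topology in visualization and clustering of self-organizing maps. *IEEE Transactions on Neural Networks*, **20**, 549–562.

Terada, Y., & von Luxburg, U. (2014). Local ordinal embedding. *Proceedings of the 31st International Conference on Machine Learning*.
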